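\documentclass[a4paper,preprint]{revtex4}

\usepackage{amsmath,amssymb,amsfonts}

\begin{document}

\title{The exact convergence threshold of Kikuchi's natural iteration
method on Bravais lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pretti showed that the natural iteration method lowers Kikuchi's
cluster variational free energy when the entropy coefficients satisfy
an allocation condition, and conjectured that this condition is also
necessary for convergence. We settle the question for translation
invariant approximations on Bravais lattices whose basic clusters are
not all parallel to one line. The method converges for every finite
spin set, hamiltonian and positive initial condition if and only if a
slightly weaker allocation condition, due to Heskes, Albers and Kappen,
holds. More generally, for the method damped by a factor
$0<\tau\le1$, we find the exact threshold $\tau_c$. For
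$\tau\le\tau_c$ the iterates converge, and this also holds in arbitrary
finite systems. For $\tau>\tau_c$ some translation invariant model, with
a large spin set and finite multisite interactions, has a periodic
orbit. For the hypercube approximation in $d$ dimensions,
$1/\tau_c$ is the largest $\binom{d-1}{k}$ with $k$ even.
\end{abstract}

\maketitle

\section{Introduction}

The cluster variation method (CVM)~\cite{Kikuchi1951,An1988,Pelizzola2005}
replaces the entropy of a lattice system by a linear combination of
entropies of small clusters. The resulting free energy is usually not
convex. A classical way to minimize it is Kikuchi's natural iteration
method (NIM)~\cite{Kikuchi1974}, in which the subcluster entropies are
linearized at each step. The same idea underlies the double loop
algorithms of statistical
inference~\cite{Yuille2002,HAK2003,Heskes2006}.

Pretti~\cite{Pretti2005} proved that the NIM lowers the free energy if,
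inside each basic cluster, the positive subcluster coefficients can be
allocated to larger subclusters with negative coefficients. He also
identified the NIM with an algorithm of Heskes, Albers and Kappen, whose
Theorem~4.2 in Ref.~\cite{HAK2003} gives the same conclusion when the
allocation is made over the whole system. Pretti's condition fails for
the hypercube approximation in four dimensions. There he observed
oscillations numerically, and he conjectured that the condition is
necessary for convergence.

To our knowledge no converse has been proved. It would not be enough to
exhibit a step that raises the free energy, since the iteration might
converge anyway. Nor is it enough to look for period doubling. We shall
meet an approximation that violates the allocation condition, and in
which no model has an orbit of period two or a positive fixed point with
an eigenvalue $\le-1$.

In this article we give a necessary and sufficient condition. We allow a
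damping factor $0<\tau\le1$, the NIM being the case $\tau=1$, and we
define a number $\tau_c$ in terms of the entropy coefficients. The
condition of Ref.~\cite{HAK2003} is equivalent to $\tau_c=1$. Our main
result concerns translation invariant approximations on Bravais
lattices, with basic clusters not all parallel to one line. Whenever
$\tau>\tau_c$, by however little, we construct a translation invariant
model with a periodic orbit. The model has finite multisite interactions
and a large spin set. On these lattices the conjecture, read as a
statement about all models, is therefore true for the condition of
Ref.~\cite{HAK2003}. An example shows that it is false for Pretti's own
version.

For $\tau\le\tau_c$, on these lattices and in any finite system, we
prove that the iterates themselves converge, even if they approach the
boundary. This does not follow from the decrease of the free energy
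alone. Recent theorems of this kind for entropic mirror
descent~\cite{ChenSo2026,ChenFanSo2026,SalekHayashi2026} concern
objectives whose gradient stays bounded at the boundary, which is not
the case in the CVM. Finally, we show that orbits of period two have
their own threshold $2\tau_c$, above which they occur on Bravais
lattices already for Ising spins, and we compute $\tau_c$ in some
examples.

\section{The CVM free energy}

Each site carries a spin with values in a finite set. An approximation
is specified by a family of finite sets of sites, the basic clusters
$\gamma$, none of which contains another. A cluster is any nonempty
subset of a basic cluster. The integer coefficients $a_\alpha$ are
determined by~\cite{An1988}
\begin{equation}
  \sum_{\beta\supseteq\alpha}a_\beta=1
  \qquad\text{for every cluster }\alpha .
  \label{eq:sumrule}
\end{equation}
We write $c_\alpha$ for the number of basic clusters containing
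$\alpha$, and $b_\alpha=a_\alpha/c_\alpha$.

We consider two kinds of systems. A {\em finite} system has finitely
many sites and is otherwise arbitrary. In a {\em homogeneous} system the
sites form a Bravais lattice, which we identify with $\mathbb Z^d$, and
the basic clusters are all the translates of finitely many sets. The
hamiltonian and the cluster distributions are then translation
invariant, and extensive quantities are taken per site: a sum over all
clusters, or over all basic clusters, has one term for each translation
class.

Let $L$ be the polytope of families $p=\{p_\alpha(x_\alpha)\}$ of
cluster distributions such that $p_\alpha$ is the marginal of $p_\beta$
whenever $\alpha\subset\beta$. Its coordinates are the basic cluster
probabilities. It contains the uniform distributions, so its relative
interior $L^\circ$ consists of the strictly positive families. The free
energy is
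\begin{equation}
  F[p]=\langle h,p\rangle-\sum_\alpha a_\alpha S_\alpha ,
  \qquad
  \langle h,p\rangle=\sum_\gamma\sum_{x_\gamma}
  h_\gamma(x_\gamma)p_\gamma(x_\gamma),
\end{equation}
where $S_\alpha$ is the Shannon entropy of $p_\alpha$. A {\em model} is
a choice of the spin set and of the functions $h_\gamma$. These are
always real valued, so that no configuration is forbidden.

\section{The natural iteration method}

For $0<\tau\le1$, the damped NIM maps $p\in L^\circ$ to
\begin{equation}
  \hat p_\gamma(x_\gamma)=e^{\lambda_\gamma(x_\gamma)}\,
  p_\gamma(x_\gamma)^{1-\tau}
  \Big[e^{-h_\gamma(x_\gamma)}
  \prod_{\alpha\subsetneq\gamma}p_\alpha(x_\alpha)^{-b_\alpha}\Big]^\tau ,
  \label{eq:nim}
\end{equation}
where the Lagrange multipliers $\lambda_\gamma$ enforce $\hat p\in L$.
As in Ref.~\cite{Pretti2005}, we assume that they are computed exactly.
To eliminate them, put $g_\gamma=\tau-1$ for basic clusters and
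$g_\alpha=\tau a_\alpha$ for all other clusters, and write
\begin{equation}
  \tau F=\tau\langle h,p\rangle+\Phi+G,\qquad
  \Phi=-\sum_\gamma S_\gamma,\qquad
  G=-\sum_\alpha g_\alpha S_\alpha .
  \label{eq:split}
\end{equation}
With primes denoting derivatives along $L$, Eq.~\eqref{eq:nim} reads
\begin{equation}
  \Phi'[\hat p]+G'[p]=-\tau h .
  \label{eq:step}
\end{equation}
Thus $\hat p$ minimizes the strictly convex function
\begin{equation}
  q\mapsto\tau\langle h,q\rangle+\Phi[q]
  +\sum_\alpha g_\alpha\sum_{x_\alpha}
  q_\alpha(x_\alpha)\log p_\alpha(x_\alpha)
  \label{eq:surrogate}
\end{equation}
over $L$. The minimizer lies in $L^\circ$, because at a boundary point
$\Phi$ has slope $-\infty$ towards the interior. The iteration is
therefore well defined. In the language of optimization, it is entropic
mirror descent with step $\tau$.

\section{Necessary and sufficient condition for the convergence}

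Call a family $U$ of clusters an {\em upset} if every cluster containing
a member of $U$ belongs to $U$. For a finite upset, let $\nu(U)$ be the
number of its basic clusters, and put
\begin{equation}
  \chi(U)=\sum_{\alpha\in U}a_\alpha,\qquad
  g(U)=\sum_{\alpha\in U}g_\alpha=\tau\chi(U)-\nu(U).
\end{equation}
For a translation invariant upset of a homogeneous system we use the
same symbols, counting each translation class once. Define
\begin{equation}
  \tau_c=\min_{U:\ \chi(U)>0}\frac{\nu(U)}{\chi(U)},
  \label{eq:tauc}
\end{equation}
where $U$ runs over all upsets in a finite system, and over the
invariant ones in a homogeneous system. The upset of all basic clusters
shows that $\tau_c\le1$. For a homogeneous system, let also
\begin{equation}
  D=\{s-s' : s,s'\text{ lie in a common basic cluster}\}.
\end{equation}

\medskip
\noindent{\bf Theorem 1 (condition for the convergence):}
Let $0<\tau\le1$.

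(i) Consider a finite or homogeneous system with $\tau\le\tau_c$. For
every model and every $p\in L^\circ$,
\begin{equation}
  \tau\big(F[p]-F[\hat p]\big)\ \ge\ K[p]\equiv
  \sum_\gamma\sum_{x_\gamma}p_\gamma(x_\gamma)
  \log\frac{p_\gamma(x_\gamma)}{\hat p_\gamma(x_\gamma)} .
  \label{eq:descent}
\end{equation}
Every orbit $p^0,p^1,\dots$ satisfies $\sum_n\|p^{n+1}-p^n\|<\infty$.
Its limit is a stationary point of $F$ on the smallest face of $L$ that
contains it.

(ii) Consider a homogeneous system with $\tau>\tau_c$, and assume that
$D$ is not contained in a line. For every sufficiently large odd $m$
there is a model for which the iteration has an orbit in $L^\circ$ of
least period $m$.
\medskip

For homogeneous systems with $D$ not contained in a line, the following
properties, each required of all models, are thus equivalent to one
another and to $\tau\le\tau_c$: the free energy never increases; every
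orbit converges; every periodic orbit is a fixed point. We prove
part~(i) here and part~(ii) in Sec.~\ref{sec:cycles}. We begin by
relating $\tau_c$ to allocations. The use of Hall's theorem for this
purpose follows Loh and Wibisono~\cite{LohWibisono2014}.

\medskip
\noindent{\bf Lemma 1:} We have $\tau\le\tau_c$ if and only if there are
numbers $A_{\beta|\alpha}\ge0$, indexed by the pairs
$\alpha\subset\beta$ with $g_\alpha>0>g_\beta$, such that
\begin{equation}
  \sum_\beta A_{\beta|\alpha}=g_\alpha\quad(g_\alpha>0),\qquad
  \sum_\alpha A_{\beta|\alpha}\le-g_\beta\quad(g_\beta<0).
  \label{eq:alloc}
\end{equation}
In this case $G$ is concave on $L$. (In a homogeneous system the indices
are translation classes, and inclusion is meant up to translation.)

\noindent{\bf Proof:} The inequality $\tau\le\tau_c$ says that
$g(U)\le0$ for all upsets, or for all invariant upsets in the
homogeneous case. This follows from Eq.~\eqref{eq:alloc}, since an upset
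containing $\alpha$ contains all its partners $\beta$. Conversely, let
$X$ be a set of clusters with $g_\alpha>0$. Applying $g(U)\le0$ to the
upset generated by $X$, we find that $\sum_{\alpha\in X}g_\alpha$ is at
most the sum of $-g_\beta$ over the partners of members of $X$. By the
weighted form of Hall's theorem (max-flow min-cut), these inequalities
imply that Eq.~\eqref{eq:alloc} has a solution. Then
\[
  G=\sum_{\alpha,\beta}A_{\beta|\alpha}(S_\beta-S_\alpha)
  +\sum_{\beta:\,g_\beta<0}
  \Big(-g_\beta-\sum_\alpha A_{\beta|\alpha}\Big)S_\beta ,
\]
and both entropies and conditional entropies are
concave.~$\blacksquare$
\medskip

For $\tau=1$, Eq.~\eqref{eq:alloc} is the condition of
Ref.~\cite{HAK2003}. Pretti's condition asks for numbers
$b_{\beta|\alpha}\ge0$ such that
$\sum_\alpha b_{\beta|\alpha}\le-b_\beta$ and
\begin{equation}
  \sum_{\beta:\ \alpha\subset\beta\subset\gamma}b_{\beta|\alpha}=b_\alpha
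  \qquad\text{whenever }b_\alpha>0,\ \alpha\subsetneq\gamma .
  \label{eq:pretti}
\end{equation}
Summing over $\gamma\supset\alpha$ gives Eq.~\eqref{eq:alloc} with
$A_{\beta|\alpha}=c_\beta b_{\beta|\alpha}$. Hence his theorem is
contained in part~(i).

\medskip
\noindent{\bf Proof of part (i):} By concavity,
$G[\hat p]\le G[p]+G'[p](\hat p-p)$. With Eq.~\eqref{eq:step} this gives
\[
  \tau\big(F[p]-F[\hat p]\big)\ge
  \Phi[p]-\Phi[\hat p]-\Phi'[\hat p](p-\hat p)=K[p],
\]
which is the usual descent estimate~\cite{Pretti2005,BBT2017}.

Let $i$ run over the coordinates $(\gamma,x_\gamma)$ and put
$\Lambda_i=\log(p_i/\hat p_i)$. For every vector $v$ parallel to $L$,
Eqs.~\eqref{eq:split} and~\eqref{eq:step} give
\begin{equation}
  \tau F'[p]\,v=\sum_i v_i\Lambda_i .
  \label{eq:grad}
\end{equation}
Writing $c,C$ for positive constants, we also have
\begin{equation}
  K[p]=\sum_i p_i\big(\Lambda_i-1+e^{-\Lambda_i}\big)
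  \ge c\sum_i p_i\min\{|\Lambda_i|,\Lambda_i^2\}.
  \label{eq:Kbound}
\end{equation}
Given an orbit, put $f=\tau F-\lim_n\tau F[p^n]$, so that $r_n=f[p^n]$
decreases to zero. If some $r_n$ vanishes, the orbit is eventually
constant. Assume then that all $r_n>0$. We shall bound
\[
  \delta(r)=\inf\{K[p]: p\in L^\circ,\ f[p]=r\}
\]
from below, by adapting the curve selection argument of
Kurdyka~\cite{Kurdyka1998}.

The objects above are definable in the real field with the exponential
function, which is o-minimal~\cite{Wilkie1996}. We use the following
standard facts~\cite{vandenDries1998}. A definable subset of $\mathbb R$
is a finite union of points and intervals. A definable family of
nonempty sets has a definable selection. A definable function of $r>0$
is $C^1$ and monotone for small $r$, and its derivative is definable.
Since the values $r_n\to0$ are attained, there is thus a definable $C^1$
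curve $p(r)\in L^\circ$, for small $r>0$, with
\[
  f[p(r)]=r,\qquad K[p(r)]\le\delta(r)+r^2 .
\]
Call a definable function $\varphi$ {\em flat} if $\varphi=O(r^k)$ for
all $k$ as $r\to0$. By l'H\^opital's rule, its derivative $\dot\varphi$
is then flat. If instead $0<\varphi\le1$ is not flat, then
$\log\varphi/\log r$ has a finite limit, and the same rule gives
$|\dot\varphi|/\varphi\le C/r$.

Let $I$ be the set of $i$ for which $p_i(r)$ is flat. Project the space
parallel to $L$ onto the coordinates in $I$, and choose a linear right
inverse on the image. Applying it to $(\dot p_i)_{i\in I}$ gives a flat
vector $w(r)$, parallel to $L$, with $w_i=\dot p_i$ for $i\in I$. We
claim that
\[
  f'[p]\,w=\tau\langle h,w\rangle+\tau\sum_\alpha a_\alpha
  \sum_{x_\alpha}w_\alpha(x_\alpha)\log p_\alpha(x_\alpha)
  \longrightarrow0 .
\]
Indeed, if $\varphi=p_\alpha(x_\alpha)$ is not flat, its logarithm is
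$O(|\log r|)$ and is multiplied by a flat function. If $\varphi$ is
flat, so are all the coordinates that add up to it. Then
$w_\alpha(x_\alpha)=\dot\varphi$, and the term is the derivative of the
flat function $\varphi\log\varphi-\varphi$.

Since $f'[p]\,\dot p=1$, Eq.~\eqref{eq:grad} now gives
$\sum_{i\notin I}v_i\Lambda_i\to1$, where $v=\dot p-w$. For each small
$r$, some $i\notin I$ therefore has $|v_i\Lambda_i|\ge c$. By
Eq.~\eqref{eq:Kbound}, and because $w$ is flat while $p_i$ is not,
\[
  K[p(r)]^{-1/2}\le
  C\bigg(\frac{|v_i|}{\sqrt{p_i}}+\sqrt{\frac{|v_i|}{p_i}}\bigg)
  \le\psi(r)\equiv
  C'\bigg(\frac1{\sqrt r}+\sum_j\Big|\frac{d\sqrt{p_j}}{dr}\Big|\bigg).
\]
The function $\psi$ is integrable near zero, because each $\sqrt{p_j}$
is bounded and monotone. It is definable and tends to infinity at zero,
so it is decreasing for small $r$. Hence $r\psi(r)\to0$, and
$\delta\ge\psi^{-2}-r^2\ge(2\psi)^{-2}$ for small $r$. For large $n$ we
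conclude that
\[
  \sqrt{K[p^n]}\le\frac{K[p^n]}{\sqrt{\delta(r_n)}}
  \le2\psi(r_n)(r_n-r_{n+1})\le2\int_{r_{n+1}}^{r_n}\psi(r)\,dr .
\]
Pinsker's inequality gives $\|p^{n+1}-p^n\|\le C\sqrt{K[p^n]}$, so the
orbit has finite length.

Let $p^*$ be the limit, and let $v$ be parallel to the smallest face
containing it. Then $v_\alpha(x_\alpha)=0$ whenever
$p^*_\alpha(x_\alpha)=0$. Along the orbit, the left hand side of
Eq.~\eqref{eq:grad} therefore tends to the derivative of $\tau F$ at
$p^*$ in the direction $v$, and the right hand side tends to
zero.~$\blacksquare$

\section{Construction of periodic orbits}
\label{sec:cycles}

Throughout this section we assume the hypotheses of part~(ii). We
construct the orbit first and read off the hamiltonian at the end. The
orbit is found for a simple pair of functions on a simplex. This simplex
is then realized as a face of a polytope of cluster distributions, and
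finally the orbit is moved from the face to the interior.

\subsection{Two finite upsets}

Call an upset connected if any two of its members are joined by a
sequence of members in which consecutive ones are comparable by
inclusion. The connected components of an upset are upsets.

\medskip
\noindent{\bf Lemma 2:} There are finite connected upsets $U$ and $W$
with
\begin{equation}
  g(U)>0,\qquad g(W)\le-\nu(W)<0 .
  \label{eq:UW}
\end{equation}

\noindent{\bf Proof:} Since $\tau>\tau_c$, some invariant upset $U_0$
has $g(U_0)>0$. Its members contained in $[0,N]^d$ generate a finite
upset, with $N^d+O(N^{d-1})$ members in each translation class of $U_0$
and no others. For large $N$ this upset has $g>0$, and so does one of
its components, which we call $U$.

Since $g_\gamma\le0$ for basic clusters, $U$ contains a nonbasic cluster
$\alpha$ with $a_\alpha\ge1$. By Eq.~\eqref{eq:sumrule}, the clusters
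strictly containing $\alpha$ form a nonempty finite upset with
$\chi=1-a_\alpha\le0$. We take for $W$ a component of it with
$\chi(W)\le0$.~$\blacksquare$

\subsection{A cycle on the simplex}

Let $\Phi,G$ be any two smooth functions on the relative interior of a
polytope $Q$. By an {\em $m$-cycle on $Q$} we mean distinct points $p^n$
of this relative interior, $n\in\mathbb Z_m$, such that
\begin{equation}
  R_n=\Phi'[p^{n+1}]+G'[p^n]
\end{equation}
does not depend on $n$, the derivatives being taken along $Q$. The cycle
is {\em regular} if the map that sends $(p^n)$ to $(R_n)$, taken modulo
constant sequences, has a surjective derivative there. These notions are
unchanged if we add affine functions to $\Phi$ and $G$, or multiply both
by the same positive number. By the implicit function theorem, a regular
cycle persists under perturbations of $\Phi$ and $G$ that are small in
$C^2$ near its points.

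Let $\Delta$ be the simplex of probability vectors
$t=(t_i)_{i\in\mathbb Z_m}$. A {\em system of forms} is a finite list of
nonzero linear forms $\ell_j(t)=\sum_i\ell_{ji}t_i$ with
$\ell_{ji}\ge0$, each of which is assigned a type $V_j\in\{U,W\}$. It
defines
\begin{equation}
  \Phi_\Delta=\sum_j\nu(V_j)\,\ell_j\log\ell_j,\qquad
  G_\Delta=\sum_j g(V_j)\,\ell_j\log\ell_j .
  \label{eq:forms}
\end{equation}
We call the system {\em admissible} if its coefficients are integers, it
contains a positive multiple of each $t_i$, and it is invariant, with
its types, under cyclic shifts of the coordinates.

\medskip
\noindent{\bf Lemma 3:} For every sufficiently large $m$ there is an
admissible system for which $\Phi_\Delta,G_\Delta$ have a regular
$m$-cycle on $\Delta$.

\noindent{\bf Proof:} Write $\nu_U,g_U,\nu_W,g_W$ for the four
coefficients, and put $B=\nu_U+g_U+\nu_W$. By Eq.~\eqref{eq:UW} we can
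choose an integer $M\ge1$ with $g_UM+g_W>B$, and every large $m$
satisfies $\nu_UM+g_W(m-2)\le\nu_U$. Define $u,v$ on $\mathbb Z_m$ by
\[
  u(0)=v(0)=0,\qquad u(-1)=M,\qquad v(-1)=1,
\]
and by $u(k)=1$, $v(k)=k$ for $1\le k\le m-2$. Put
\[
  E(k)=\nu_Uu(k+1)+g_Uu(k)+\nu_Wv(k+1)+g_Wv(k).
\]
For $0\le k\le m-3$ we have $E(k)\le B+k(\nu_W+g_W)\le B$. The choice of
$m$ gives $E(m-2)\le B$. On the other hand $E(-1)=g_UM+g_W>B$. Thus $E$
has a strict maximum at $k=-1$.

For a small rational $\epsilon>0$ and each $j\in\mathbb Z_m$, take the
form $\sum_i\epsilon^{u(i-j)}t_i$ with type $U$ and the form
$\sum_i\epsilon^{v(i-j)}t_i$ with type $W$. Let $\Phi_1,G_1$ be the
functions~\eqref{eq:forms} of these $2m$ forms. They are smooth on the
closed simplex. Put
\[
  f_i(t,t')=\partial_i\Phi_1(t')+\partial_iG_1(t),
\]
and let $o^n$ be the vertex $t_n=1$. As $\epsilon\to0$, only the forms
with $j=i$ give an unbounded contribution to $f_i(o^n,o^{n+1})$, and
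\[
  f_i(o^n,o^{n+1})=E(n-i)\log\epsilon+O(1).
\]
We fix $\epsilon$ so small that this has a strict minimum at $i=n+1$.

Now add, for each $i$, the form $\kappa|g_W|t_i$ with type $U$ and the
form $\kappa g_Ut_i$ with type $W$, where $\kappa>0$. Up to linear
terms, they cancel in $G_\Delta$ and add $\theta\sum_it_i\log t_i$ to
$\Phi_\Delta$, with $\theta=\kappa(\nu_U|g_W|+\nu_Wg_U)$. Define a map
$\Theta$ of $\Delta^m$ into itself by
\[
  \Theta^{n+1}_i(t^0,\dots,t^{m-1})=
  \frac{\exp[-f_i(t^n,t^{n+1})/\theta]}
       {\sum_k\exp[-f_k(t^n,t^{n+1})/\theta]} .
\]
On a small closed convex neighborhood of $(o^0,\dots,o^{m-1})$, the
minimum at $i=n+1$ persists with a gap $c>0$. On this neighborhood
$\Theta^{n+1}-o^{n+1}=O(e^{-c/\theta})$, and the derivative of $\Theta$
is $O(\theta^{-1}e^{-c/\theta})$. For small $\kappa$, therefore,
$\Theta$ is a contraction of the neighborhood. Its fixed point consists
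of distinct interior points $t^n$. Up to a term independent of $n$ and
of the points,
\[
  R_n=\theta\,(\log t^{n+1}-\log\Theta^{n+1})
\]
as a linear functional on vectors of zero sum. Hence the fixed point is
a cycle. The derivative of $(R_n)$ there is the invertible map
$1-\Theta'$, followed by the positive definite forms
$\theta\,\mathrm{diag}(1/t^{n+1})$. So the cycle is regular.

Finally, replace $\kappa|g_W|$ and $\kappa g_U$ by nearby rationals, and
multiply all the forms by a common denominator. A regular cycle
persists, and the system is admissible.~$\blacksquare$

\subsection{Labels on clusters}

It is convenient to attach variables to clusters as well as to sites.
Given a finite set $Y$ of labels, a {\em state} of $\alpha$ assigns a
label $y_\beta\in Y$ to every cluster $\beta\subseteq\alpha$. Let $L_Y$
be the polytope of translation invariant, compatible families of
distributions on these states. Its relative interior $L_Y^\circ$ again
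consists of the positive families. The functions $\Phi,G$ and the
iteration are defined on $L_Y$ as before, with $h_\gamma$ a function of
the state of $\gamma$. Labels can be encoded in ordinary spins by
additive secret sharing~\cite{ISN1989}.

\medskip
\noindent{\bf Lemma 4:} For every hamiltonian on labels there are a spin
model and an injective map $L_Y^\circ\to L^\circ$ that commutes with the
iteration.

\noindent{\bf Proof:} Identify $Y$ with a cyclic group. Let the spin at
$s$ be a list of elements $\xi_{\beta,s}\in Y$, one for each cluster
$\beta\ni s$, and put $y_\beta=\sum_{s\in\beta}\xi_{\beta,s}$. The spins
of $\alpha$ determine its state, and all states arise from equally many
spin configurations. The hamiltonian becomes a function of the spins.

Lift $p\in L_Y$ by making the spins of each cluster uniform, given its
state. The lifted family is compatible, because any proper subset of the
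summands of $y_\beta$ is uniform and independent of $y_\beta$.
Conversely, every $q\in L$ induces a family $q^Y\in L_Y$. If $p$ is a
lift, the linear terms in Eq.~\eqref{eq:surrogate} depend only on $q^Y$.
Moreover $\Phi[q]-\Phi[q^Y]$ is bounded below by a constant, which is
attained exactly when $q$ is the lift of $q^Y$. The minimizer over $L$
is therefore the lift of the minimizer over $L_Y$.~$\blacksquare$

\subsection{The simplex as a face}

Compatibility constraints can encode arbitrary linear equations, as is
known for transportation polytopes~\cite{DeLoeraOnn2006} and for local
marginal polytopes~\cite{PrusaWerner2015}. Here the clusters are
prescribed, and we must also control the entropy of the encoding. We
need a geometric fact first.

Order $\mathbb Z^d$ lexicographically and let $e_*$ be the largest
element of $D$. Note that $D=-D$, and that $\{0,e\}$ is a cluster for
each $e\in D$. Call $e,e'\in D$ {\em separated} if $e-e'\notin D$. In
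that case both are nonzero and no cluster contains both. Every negative
element of $D$ is separated from $e_*$.

\medskip
\noindent{\bf Lemma 5:} (a) $D$ contains three pairwise separated
vectors. (b) Any two nonzero elements of $D$ are the ends of a sequence
$e_0,\dots,e_r$ in $D$ with $-e_k$ and $e_{k+1}$ separated for all $k$.

\noindent{\bf Proof:} (a) Take a linear map to $\mathbb R^2$ under which
the image of $D$ spans the plane. Choose $e,e'\in D$ whose images have
the largest determinant in absolute value. By maximality, $2e$, $2e+e'$
and $e+2e'$ are not in $D$, and $e+e'$ and $e-e'$ are not both in $D$.
Changing the sign of $e'$ if necessary, assume $e-e'\notin D$. If
$e+e'\notin D$, take $e,e',-e$. Otherwise take $e,e',-e-e'$.

(b) Join two elements of $D\setminus\{0\}$ when their sum is not in $D$.
Every positive element is joined to $e_*$, and every negative one to
$-e_*$. Two of the vectors in (a), say $e_1$ and $e_2$, have the same
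sign. Then $e_1$ and $-e_2$ are joined and have opposite signs. So the
graph is connected.~$\blacksquare$

\medskip
\noindent{\bf Lemma 6:} Fix an admissible system of forms. For every
large integer $\Omega$ there are a label set $Y$, a number $T>0$ and a
face $Q$ of $L_Y$, affinely isomorphic to $\Delta$, on which
\begin{equation}
  \Phi/T=\Phi_\Delta+O(1/\Omega),\qquad G/T=G_\Delta+O(1/\Omega)
  \label{eq:face}
\end{equation}
up to affine functions. The errors are measured in $C^2(\Delta)$.

\noindent{\bf Proof:} The face will describe a gas of labeled molecules,
whose densities are tied together by a network.

{\em Step 1: molecules.} Take a finite set of names $A$, called nodes. A
molecule $k$ consists of a finite connected upset $V_k$ and of one or
two sites marked with nodes. We use two kinds. A {\em bond} with
displacement $e\in D\setminus\{0\}$ consists of the clusters containing
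$\{0,e\}$, with marks at $0$ and $e$. We say that it has direction $e$
at the first node and $-e$ at the second. A {\em block} has $V_k=U$ or
$V_k=W$, and one mark, at the largest site $s$ of the union of its
clusters. Since $\{s,s+e_*\}\notin V_k$, also $\{s\}\notin V_k$. For
both kinds, then, marked singletons lie outside $V_k$, and a cluster
outside $V_k$ contains at most one marked site.

Given finitely many molecules, let $Y$ consist of a blank, the nodes,
and the pairs $(k,\beta)$ with $\beta\in V_k$. Molecule $k$ defines a
labeling of all clusters of the lattice: each $\beta\in V_k$ gets
$(k,\beta)$, each marked singleton gets its node, and all else is blank.
A {\em point} is a labeling in which one singleton carries a node and
all else is blank. Allow only the blank states and the restrictions of
points and of translated molecules. This defines a face $Q_0$ of $L_Y$.
On a cluster outside $V_k$, molecule $k$ restricts to a point or to the
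blank state.

Let $p\in Q_0$. If $\beta\subset\beta'$ lie in $V_k$, the only allowed
state of $\beta'$ with the label $(k,\beta)$ on $\beta$ is the
restriction of molecule $k$. By connectedness, the restrictions of this
molecule to the members of $V_k$ all have the same probability $\mu_k$,
which we call its mass. Let $\rho_A$ be the probability that a singleton
carries $A$. For $\alpha\ni0$, the point with $A$ at the origin then has
probability
\begin{equation}
  P_\alpha(A)=\rho_A-\sum_{(k,s):\ \alpha+s\in V_k}\mu_k ,
  \label{eq:point}
\end{equation}
where $(k,s)$ runs over the molecules and their sites marked $A$. The
blank state takes the remaining probability.

Conversely, any $\mu_k,\rho_A$ that make all these probabilities
nonnegative define an element of $Q_0$. To check compatibility, write
$[Z]$ for the unit mass at a labeling $Z$ minus the unit mass at the
blank labeling. Add to the latter unit mass the formal sum
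\begin{equation}
  \sum_{A,s}\rho_A\,[A\text{ at }s]
  +\sum_k\mu_k\sum_{Z}\Big([Z]-\sum_{(A,s)}[A\text{ at }s]\Big),
  \label{eq:mixture}
\end{equation}
where $Z$ runs over the translates of molecule $k$, and the last sum is
over the marks of $Z$. On any cluster only finitely many terms survive,
since the bracket vanishes outside the upset of $Z$. They give exactly
the stated probabilities, and restriction commutes with taking
marginals.

{\em Step 2: copying a mass.} A {\em junction} is a node that marks just
two or three bonds, with pairwise separated directions. For each of
these directions $e$ we impose $P_{\{0,e\}}(A)=0$. By
Eq.~\eqref{eq:point}, this says that all the bonds have mass $\rho_A$.
Every $P_\alpha(A)$ is then $0$ or $\rho_A$, since no cluster contains
two of the directions.

By Lemma~5(b), a chain of bonds joined at junctions can have any
prescribed directions at its two ends. By Lemma~5(a), such chains can be
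joined three at a time. We can thus build a tree with any number
$r\ge2$ of ends, with prescribed directions at its ends, all of whose
bonds have the same mass. The tree is an abstract network and need not
be embedded in the lattice.

{\em Step 3: equations.} Use one tree of mass $z_i$ for each
$i\in\mathbb Z_m$, and one further tree of mass $T$. Their ends are
attached to the following nodes.

For each form $\ell_j$ take a node $A_j$ and a block of type $V_j$
marked with it. Let $s$ be the marked site, let $\gamma\in V_j$ be a
basic cluster containing $s$, and put $\gamma_j=\gamma-s$. Apart from
$0$, the cluster $\gamma_j$ has only negative sites, and it has at least
one, since $\{0\}$ is not basic. Put $|\ell_j|=\sum_i\ell_{ji}$. Attach
to $A_j$
\begin{itemize}
\item $\ell_{ji}$ ends of tree $i$, for each $i$, all with direction
$e_*$;
\item $\Omega|\ell_j|$ ends of the tree of mass $T$, with directions
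spread as evenly as possible over $\gamma_j\setminus\{0\}$.
\end{itemize}
Impose $P_\alpha(A_j)=0$ for $\alpha=\{0,e_*\}$ and for
$\alpha=\gamma_j$. A cluster $\alpha\supseteq\{0,e_*\}$ has no negative
site, and $\alpha+s\notin V_j$. The two conditions therefore read
\begin{equation}
  \rho_{A_j}=\sum_i\ell_{ji}z_i=\mu_j+\Omega|\ell_j|T ,
  \label{eq:node}
\end{equation}
where $\mu_j$ is the mass of the block. They give $P_\alpha(A_j)=0$ if
$e_*\in\alpha$ or $\alpha=\gamma_j$. For every other $\alpha\ni0$,
\begin{equation}
  P_\alpha(A_j)=N_{j\alpha}T+
  \begin{cases}\mu_j & \text{if }\alpha+s\notin V_j,\\
  0&\text{otherwise,}\end{cases}
  \label{eq:slack}
\end{equation}
where $N_{j\alpha}$ counts the ends of mass $T$ at $A_j$ whose direction
is not in $\alpha$. Since $\gamma_j$ is a basic cluster, $\alpha$ misses
one of its sites. Hence
$N_{j\alpha}\ge\lfloor\Omega/|\gamma_j|\rfloor$.

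To one last node, attach one end of each tree $i$ with direction $e_*$,
and $m\Omega+1$ ends of the tree of mass $T$ with direction $-e_*$.
Impose $P_\alpha=0$ at this node for $\alpha=\{0,e_*\}$ and
$\alpha=\{0,-e_*\}$. This gives
\begin{equation}
  \sum_iz_i=(m\Omega+1)T ,
  \label{eq:total}
\end{equation}
and each $P_\alpha$ at this node is $0$ or $(m\Omega+1)T$. We choose the
$m$ trees of masses $z_i$ independently of $\Omega$, and as copies of
one another under the cyclic shift. This is possible because the system
of forms is shift invariant.

{\em Step 4: normalization.} All $\mu_k$ and $\rho_A$ are now linear
functions of the $z_i$ and $T$. So is the total probability of the
nonblank states of a cluster $\alpha$. By Eq.~\eqref{eq:mixture}, each
$\rho_A$ enters this total with the same coefficient, and the
coefficient of $\mu_k$ depends only on the shape of molecule $k$. By
cyclic symmetry, all $z_i$ thus have the same coefficient. By
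Eq.~\eqref{eq:total}, the blank state has probability $1-C_\alpha T$ for
a constant $C_\alpha$.

Write $z_i=T(t_i+\Omega)$, with $T>0$. Equations~\eqref{eq:node}
and~\eqref{eq:total} become $\mu_j=T\ell_j(t)$ and $\sum_it_i=1$. For
$t\in\Delta$, all the nonblank probabilities are nonnegative and some
are positive, so $\max_\alpha C_\alpha>0$. As a last condition, we
require the blank state to have probability zero on a cluster that
maximizes $C_\alpha$. This fixes $T=1/\max_\alpha C_\alpha$ and makes
all blank probabilities nonnegative constants.

Each of our conditions sets a probability to zero, so together they
define a face $Q$. Every $t\in\Delta$ gives a point of $Q$. There are no
other points, because $\mu_j\ge0$ and the forms include a positive
multiple of each $t_i$. Thus $Q$ is affinely isomorphic to $\Delta$.

{\em Step 5: entropies.} Block $j$ gives one state of probability
$T\ell_j(t)$ for each $\beta\in V_j$. Up to linear terms, these states
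contribute $T\Phi_\Delta$ to $\Phi$ and $TG_\Delta$ to $G$. The only
other nonconstant probabilities on $Q$ are $T(t_i+\Omega)$, from the
bonds and junctions of tree $i$, and $T(\ell_j(t)+N_{j\alpha})$, from
Eq.~\eqref{eq:slack}. Their number does not depend on $\Omega$. Each has
the form $T(N+\ell(t))$, where $N\ge c\Omega$ and the linear form $\ell$
does not depend on $\Omega$. Since $(N+\ell)\log(N+\ell)$ is within
$O(1/N)$ of an affine function in $C^2(\Delta)$, Eq.~\eqref{eq:face}
follows.~$\blacksquare$

\subsection{From the face to the interior}

A cycle on a proper face would require infinite energies. We remove them
one dimension at a time, and this is where the parity of $m$ matters.

\medskip
\noindent{\bf Lemma 7:} Let $Q'$ be a face of $L_Y$, let $Q$ be a facet
of $Q'$, and let $m$ be odd. If $\Phi,G$ have a regular $m$-cycle on
$Q$, they have one on $Q'$.

\noindent{\bf Proof:} Take affine coordinates $(\zeta,\eta)$ on $Q'$,
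with $\eta\ge0$ and $Q=\{\eta=0\}$. The probability of any state is
either a nonnegative multiple of $\eta$, or positive on the relative
interior of $Q$. Near the points of the cycle, therefore,
\[
  \Phi=\Phi_0+N\eta\log\eta,\qquad G=G_0+N'\eta\log\eta ,
\]
where $\Phi_0,G_0$ are smooth across $\eta=0$ and $N,N'$ are real
constants. We have $N>0$, because some basic cluster probability
vanishes on $Q$ but not on $Q'$.

We look for points $p^n=(\zeta_n,\epsilon e^{\sigma_n})$. Modulo
constant sequences, the components of $R_n$ are
\begin{eqnarray}
  &&\partial_\zeta\Phi_0[p^{n+1}]+\partial_\zeta G_0[p^n],
  \label{eq:tangent}\\
  &&N\sigma_{n+1}+N'\sigma_n
  +\partial_\eta\Phi_0[p^{n+1}]+\partial_\eta G_0[p^n].
  \label{eq:normal}
\end{eqnarray}
The term $(N+N')\log\epsilon$ has dropped out, and these expressions are
smooth at $\epsilon=0$. There the first does not depend on $\sigma$. It
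is constant at the given cycle, with a surjective derivative in
$(\zeta_n)$.

On sequences modulo constants, the operator
$(\sigma_n)\mapsto(N\sigma_{n+1}+N'\sigma_n)$ has eigenvalues
$N\omega+N'$, with $\omega^m=1$ and $\omega\ne1$. Since $m$ is odd,
these are not real, so the operator is invertible. We can thus choose
$\sigma$ to make Eq.~\eqref{eq:normal} constant at $\epsilon=0$. The
derivative of the whole system in $(\zeta,\sigma)$ is block triangular
with surjective diagonal blocks. The implicit function theorem gives a
solution, still with surjective derivative, for small $\epsilon>0$. Its
points are distinct and lie in the relative interior of
$Q'$.~$\blacksquare$

\medskip
\noindent{\bf Proof of part (ii):} For large odd $m$, take the system of
forms of Lemma~3. Regular cycles persist under small perturbations, so
Lemma~6 with $\Omega$ large gives a regular $m$-cycle on a face $Q$ of
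$L_Y$. Choose a chain of faces from $Q$ to $L_Y$, each a facet of the
next. Repeated use of Lemma~7 gives an $m$-cycle $(p^n)$ in $L_Y^\circ$.
The common value of the $R_n$ is a linear functional on the space
parallel to $L_Y$. It can therefore be written as $-\tau h$, with real
functions $h_\gamma$ of the states of the basic clusters. By
Eq.~\eqref{eq:step}, the iteration with this hamiltonian maps $p^n$ to
$p^{n+1}$. Lemma~4 turns this into an orbit of least period $m$ of a
spin model.~$\blacksquare$

\section{Orbits of period two}

The simplest oscillations have a different threshold, which explains why
longer orbits were needed above.

\medskip
\noindent{\bf Theorem 2:} Let $0<\tau\le1$.

(i) In a finite or homogeneous system with $\tau<2\tau_c$, no model has
an orbit of least period two. At every fixed point in $L^\circ$, the
eigenvalues of the linearized iteration are real and larger than $-1$.

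(ii) In a homogeneous system with $\tau>2\tau_c$, some model with spins
$\pm1$, possibly with multispin interactions, has an orbit of least
period two.

\noindent{\bf Proof:} Put $\Psi=-\sum_\alpha a_\alpha S_\alpha$, so that
$G=\tau\Psi-\Phi$, and let $H=\Phi-G=2\Phi-\tau\Psi$. By
Eq.~\eqref{eq:step}, distinct points $p,q\in L^\circ$ are exchanged by
the iteration for some $h$ if and only if $H'[p]=H'[q]$.

(i) By Lemma~1, $\tau_c\Psi-\Phi$ is concave. Hence
$G''\le(\tau/\tau_c-1)\Phi''<\Phi''$. Thus $H$ is strictly convex and
$H'$ is injective. The linearized iteration is $-(\Phi'')^{-1}G''$,
whose eigenvalues are real and at least $1-\tau/\tau_c$.

(ii) We use a theorem of Ball~\cite{Ball1980}: a $C^1$ function on an
open convex set is strictly convex if its gradient is locally injective
and it has a locally supporting hyperplane at some point. Take as
coordinates the correlations $\langle\prod_{s\in\alpha}x_s\rangle$, one
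for each class of clusters. By Eq.~\eqref{eq:sumrule}, at the uniform
distribution $H''$ is diagonal with entries $2c_\alpha-\tau>0$, so there
is a locally supporting hyperplane. It remains to show that $H$ is not
convex.

Choose an invariant upset $U$ with $\tau\chi(U)>2\nu(U)$. Let
$\delta_\pm$ be the unit masses at the two constant configurations, and
let $\delta_\beta$ be the unit mass at the configuration that equals
$+1$ exactly on $\beta$. For small $\epsilon>0$, the restrictions of
\[
  \delta_-+\epsilon\sum_{\beta\notin U}(\delta_\beta-\delta_-),
\]
with all translates included in the sum, define a point $q\in L$. The
probability that all spins of $\alpha$ equal $+1$ vanishes at $q$
exactly when $\alpha\in U$. Along $(1-\eta)q+\eta\delta_+$, therefore,
$H$ equals $[2\nu(U)-\tau\chi(U)]\,\eta\log\eta$ plus a function smooth
at $\eta=0$. So $H$ is not convex on $L$, nor, by continuity, on
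$L^\circ$.~$\blacksquare$

\section{Some particular cases}

Symmetry simplifies the evaluation of Eq.~\eqref{eq:tauc}. Since
$g(U\cup U')+g(U\cap U')=g(U)+g(U')$, the union of two invariant upsets
that maximize $g$ is again a maximizer. The largest maximizer has all
the symmetries of the approximation, so only symmetric upsets need to be
tested.

\subsection{Plaquettes with additional pairs}

On the simple cubic lattice, take as basic clusters the elementary
squares and the pairs of sites at distance two along an axis. By
Eq.~\eqref{eq:sumrule}, nearest neighbor pairs have coefficient $-3$,
sites have coefficient $1-12-6+18=1$, and the other nonbasic clusters
have coefficient zero. An invariant upset that contains the sites also
contains the three classes of nearest neighbor pairs. Hence
$\chi(U)\le\nu(U)$ always, and $\tau_c=1$. The undamped NIM converges for
every model.

However, Eq.~\eqref{eq:pretti} fails when $\gamma$ is one of the
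additional pairs, which contains sites with $b_\alpha>0$ and no cluster
with a negative coefficient. The condition of Ref.~\cite{Pretti2005} is
therefore not necessary in its original form.

\subsection{Hypercubes}

Take the unit cubes of $\mathbb Z^d$ as basic clusters, with $d\ge2$.
Their faces of codimension $j$ form $\binom dj$ translation classes and
have coefficient $(-1)^j$~\cite{Pretti2005}. A nonempty symmetric upset
contains the faces up to some codimension $k$, so that $\nu=1$ and
$\chi=\sum_{j\le k}(-1)^j\binom dj=(-1)^k\binom{d-1}k$. Therefore
\begin{equation}
  \frac1{\tau_c}=\max_{k\ \mathrm{even}}\binom{d-1}{k}.
\end{equation}
This gives $\tau_c=1$ for $d=2,3$, and $\tau_c=1/3,\,1/6,\,1/10$ for
$d=4,5,6$. In four dimensions, the factor $1/3$ makes the iteration
converge for every model, and no larger factor does. For every $d\ge4$,
Theorem~2 gives an orbit of period two of the undamped NIM with Ising
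spins, in line with the oscillations reported in
Ref.~\cite{Pretti2005}.

\subsection{Products of triangles}

On the product of two triangular lattices, take as basic clusters the
products of two elementary triangles. Each factor has two classes of
triangles, three of edges and one of sites, with coefficients $1,-1,1$,
and the coefficients multiply. The contributions to $\chi$ are as
follows, both orders of the factors being counted.
\begin{center}
\begin{tabular}{lr@{\qquad\qquad}lr}
\hline
triangle $\times$ triangle & $4$ & triangle $\times$ site & $4$\\
triangle $\times$ edge & $-12$ & edge $\times$ site & $-6$\\
edge $\times$ edge & $9$ & site $\times$ site & $1$\\
\hline
\end{tabular}
\end{center}
Nonempty symmetric upsets have $\nu=4$ and
$\chi\in\{4,-8,1,-4,5,-1,0\}$. Hence $\tau_c=4/5$, and the undamped NIM
lies between the two thresholds. No model has an orbit of period two,
and no positive fixed point has an eigenvalue $\le-1$. Nevertheless,
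every sufficiently large odd period occurs for some model.

\section{Conclusions}

For translation invariant CVM approximations on Bravais lattices, with
basic clusters not all parallel to one line, we have determined exactly
when the NIM, damped or not, converges for all models. The answer is
$\tau\le\tau_c$, with $\tau_c$ given by Eq.~\eqref{eq:tauc}. For the
undamped method this proves Pretti's conjecture on these lattices, once
the allocation is allowed to range over the whole system as in
Ref.~\cite{HAK2003}.

The convergence result holds in every finite system, but we have not
proved the converse for arbitrary finite systems or for lattices with a
basis. The models with periodic orbits have large spin sets and
specially chosen interactions, and we do not claim that these orbits are
attracting. A particular model may well converge above $\tau_c$. For
Ising spins with arbitrary translation invariant interactions inside the
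basic clusters, our results decide the question for $\tau\le\tau_c$ and
for $\tau>2\tau_c$, and leave the interval between them open.

\end{document}
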